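# Bisimilarity of Recency-Bounded Database-Driven Systems with Views and Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a user can tell apart two database manipulating systems (DMS), possibly over different schemas. The user sees labelled actions, the data values they display, and *reports* on the whole current database. A report is a sum of products defined in monadic second-order logic. Reports express first-order views, counts, sums, lists sorted by recency, and tree-shaped documents. Values that no action has displayed appear in them as nulls. Our main result is that strong bisimilarity is decidable when both systems are recency-bounded, whether recency is measured by creation or by access. The two databases may be unbounded and need not grow and shrink together. The proof extends the decidability of pushdown bisimilarity to grammars that bind fresh names and carry polynomials in these names. The problem is Ackermann-hard, and it becomes undecidable if the user can also see one running total over the history.

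## 1 Introduction

Two kinds of question arise in the verification of database-driven systems. The first is whether one system satisfies a specification. The second is whether two systems behave alike. The second question is asked whenever a schema is refactored [21] or one workflow replaces another [2, 8]. It also underlies the first, because bisimulation is the usual way to justify verifying an abstraction in place of a system [4].

Many decidability results for read-write databases bound the size of the database. Abdulla, Aiswarya, Atig, Montali and Rezine [1] replaced this assumption by a bound on *recency*. In their database manipulating systems (DMS), guards query the entire database, but an action modifies only facts about the $b$ most recent values and about fresh ones. They proved that linear-time model checking is then decidable.

In this paper we answer the second question for these systems. A DMS is given an *interface*, which says what each action displays and which reports the user may request. Two systems are equivalent if they are strongly bisimilar through their interfaces. For example, one can ask whether splitting a table along a hidden key preserves the available actions, the list of open offers, and their total price.

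The method of [1] encodes a run as a nested word, and it does not extend to this problem. Two systems have two unrelated stacks, and their product is a two-stack machine. Even without visible data, the problem contains bisimilarity of real-time pushdown automata, whose decidability is a theorem of Sénizergues [20]. Data add two further difficulties. Bisimilarity of pushdown register automata is undecidable in general [18]. Moreover, a report reads the whole stack, and its value involves unboundedly many data values.

Our main result is that *strong bisimilarity of recency-bounded DMS with interfaces is decidable*. The guards are arbitrary first-order queries, and the two systems may have different schemas and bounds. Recency may refer to creation, as in [1], or to access, as suggested in its conclusion. Reports treat undisplayed values as nulls, and guards cannot test reports. As a corollary, history-preserving bisimilarity on a common sub-schema is decidable for recency-bounded systems.

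Towards a proof, we encode states as terms of a *data grammar*. These terms bind names and have polynomials as parameters. We decide their bisimilarity following the plan of Jančar's proof for first-order grammars [12]. That proof solves equations between subterms, and it uses the fact that there are finitely many terms of each size. Here the equations must be solved under binders, which is possible because DMS inputs are fresh for the whole history. The finiteness argument is replaced by a descending chain condition.

## 2 Preliminaries

**Databases.** We fix a countably infinite domain $\Delta$. An instance $I$ of a relational schema is a finite set of facts over $\Delta$. Its active domain $\mathrm{adom}(I)$ is the set of values occurring in it. Nullary relations are called propositions.

**DMS.** A DMS [1] consists of an initial instance with empty active domain and a finite set of actions $\alpha=\langle \vec u,\vec v,Q,\mathit{Del},\mathit{Add}\rangle$. The guard $Q$ is a first-order query whose free variables are the parameters $\vec u$. The set $\mathit{Del}$ contains facts over $\vec u$, and $\mathit{Add}$ contains facts over $\vec u$ and $\vec v$.

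A step maps $\vec u$ to active values satisfying $Q$. It maps $\vec v$ to distinct values that have never occurred in the run. It then removes the facts $\mathit{Del}$ and inserts the facts $\mathit{Add}$.

**Recency.** The active domain is kept as a list, most recent value first. Given a bound $b\ge1$, the first $b$ values form the *window*, and parameters must be chosen from the window. In *creation order*, a step puts its fresh values at the front in a fixed order and drops the values that are no longer active. In *access order*, it also moves the surviving parameter values, in a fixed order, directly behind the fresh ones.

**Bisimilarity.** In a labelled transition system, $\sim_0$ relates all states. We have $T\sim_{k+1}U$ if every transition of either state is matched by an equally labelled transition of the other, with targets related by $\sim_k$. The *level* of a pair is
$$\mathrm{el}(T,U)=\sup\{k\mid T\sim_kU\}\in\mathbb N\cup\{\omega\}.$$
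If each state has finitely many successors per label, then bisimilarity $T\sim U$ holds iff $\mathrm{el}(T,U)=\omega$. Since each $\sim_k$ is an equivalence,
$$\mathrm{el}(T,U)=n<\omega\ \text{ and }\ T\sim_{n+1}T'\quad\text{imply}\quad\mathrm{el}(T',U)=n.\tag{1}$$

## 3 Framework

The user knows data values by *names*, taken from a countably infinite set $\mathbb A$. Let $K=\mathbb Q(\zeta_1,\zeta_2)$, where $\zeta_1,\zeta_2$ are formal markers. Let $R=K[\mathbb A]$ be the ring of polynomials in the names.

**Interfaces.** An interface gives each action a label and a tuple of its variables to be *displayed*. Different actions may share a label. The interface also contains finitely many labelled *reports*, whose labels differ from those of the actions.

A report consists of a monadic second-order (MSO) formula $\varphi(Y_1,\dots,Y_r)$ and polynomials $P_1,\dots,P_r\in K[u]$. The formula is evaluated on the active domain and may use the schema and the recency order.

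**Execution semantics.** A *state* is a configuration of the DMS together with a partial injection $\nu$ from the values seen so far to $\mathbb A$. Initially $\nu$ is empty. There are two kinds of transition.

- A recency-bounded step extends $\nu$ by giving arbitrary unused names to the displayed values that have none. Its label consists of the action's label and the tuple of names of the displayed values.
- A report is a self-loop. Its label consists of the report's label and the polynomial
$$\sum_{I\models\varphi(Y_1,\dots,Y_r)}\ \prod_{i=1}^r\ \prod_{a\in Y_i}P_i(\hat\nu(a))\ \in R.$$

Here $\hat\nu(a)=\nu(a)$ if $a$ has a name. Otherwise $\hat\nu(a)=1$, which serves as the null value. Two report values are equal exactly when they agree for every numerical reading of the names and markers for which they are defined.

**Example 3.1.** We treat first-order variables as singleton sets. Let $Q(u_1,\dots,u_r)$ be a query.

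- *Aggregates.* With all $P_i=1$, the report counts the answers to $Q$. With $P_1=u$ and all other $P_i=1$, it sums their first column.
- *Views.* Take $P_i=u^{2^{i-1}}$. By uniqueness of binary expansions, the monomial of an answer determines its tuple of names and nulls. So the report encodes the bag of answers.
- *Lists.* For unary $Q$, let $Y_1$ be one answer and $Y_2$ the set of more recent answers. With $P_1=u$ and $P_2=\zeta_1$, the report encodes the answers sorted by recency. ∎

**Example 3.2.** Suppose that a query defines a rooted unordered tree $T$ on some active values. Let $Y_1$ range over the sets of nodes closed under taking parents. Let $Y_2$ be the set of topmost nodes outside $Y_1$. With $P_1=\zeta_1u$ and $P_2=\zeta_2$, the report has value
$$p_T=\zeta_2+\zeta_1\,\hat\nu(\text{root})\prod_i p_{T_i},$$
where the $T_i$ are the immediate subtrees.

As a polynomial in $\zeta_1$ over $\mathbb Q[\zeta_2,\mathbb A]$, it is primitive and satisfies Eisenstein's criterion at $\zeta_2$. It is therefore irreducible, and unique factorisation recovers $\hat\nu(\text{root})$ and the $p_{T_i}$ from it. So the report encodes the tree, labelled by names and nulls, exactly up to isomorphism. A similar encoding of trees is used in [5]. ∎

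**Example 3.3.** One system, with bound 2, stores an offer and its price as $\mathit{Offer}(o,p)$. Another, with bound 3, stores $\mathit{Id}(k,o)$ and $\mathit{Price}(k,p)$, where the key $k$ is never displayed. Each can insert an offer with fresh values or withdraw the latest offer, displaying $(o,p)$ in both cases. Each reports its set of pairs $(o,p)$ and the sum of the prices. The two systems are bisimilar. ∎

## 4 Recency-Bounded Equivalence

> **Problem:** Recency-bounded-DMS-Equivalence
>
> **Input:** Two DMS, each with an interface, a recency bound, and a choice of creation or access order.
>
> **Question:** Are their initial states bisimilar?

**Theorem 4.1.** *Recency-bounded-DMS-Equivalence is decidable.*

Sections 5 and 6 prove this theorem.

The theorem also applies when the user observes relations and not actions. Let $\mathcal V$ be a common sub-schema of two systems. Consider triples $(C_1,h,C_2)$ of two configurations and a bijection $h$ between the values that have so far occurred in $\mathcal V$-facts. We require $h$ to induce an isomorphism between the current $\mathcal V$-parts. Adapting [4], a *history-preserving bisimulation on $\mathcal V$* is a set of such triples in which every step of either system is matched by a step of the other. The two steps must lead to a triple of the set whose bijection extends $h$.

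**Corollary 4.2.** *It is decidable whether the initial configurations of two recency-bounded DMS are related by a history-preserving bisimulation on $\mathcal V$.*

It matters that reports refer to the current database. Suppose that every action has an integer weight. The *running total* is the sum of the weights of the actions executed so far.

**Theorem 4.3.** *Recency-bounded-DMS-Equivalence is Ackermann-hard. It becomes undecidable if a report may show the running total. Both statements hold for bound 1 and relations of arity at most one.*

The proofs of these two results are in Appendices A and B.

## 5 Decidability of Recency-Bounded Equivalence

We introduce data grammars in Section 5.1, encode states as terms in Section 5.2, and conclude the reduction in Section 5.3.

### 5.1 Data grammars

**Terms.** A data grammar has finitely many *nonterminals*. Each has a fixed number of parameters and a list of *slots*, each slot with an arity. We also use auxiliary symbols called *ports*. A port has an arity $k$ and a group of permutations of $\{1,\dots,k\}$, which is trivial unless stated otherwise.

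*Terms* are finite or infinite trees with finitely many free names, built by
$$T::=A(\bar p;\ \lambda\bar y_1.T_1,\dots,\lambda\bar y_m.T_m)\ \mid\ x(\bar q).$$
Here $A$ is a nonterminal, $x$ is a port, and $\bar p,\bar q$ are tuples over $R$. Each $\bar y_i$ is a tuple of distinct names whose length is the arity of slot $i$. Terms are taken up to renaming of bound names, and all substitutions avoid capture.

An *assignment* $\theta$ replaces finitely many free names by elements of $R$. We write $(\lambda\bar y.T)(\bar q)$ for $T[\bar q/\bar y]$. A *substitution* $\sigma$ maps finitely many ports to abstractions, and $E\sigma$ replaces each $x(\bar q)$ in $E$ by $\sigma(x)(\bar q)$.

We abbreviate a term with nonterminal root as $A(\bar p;\tau)$. Its children $\tau_1,\dots,\tau_m$ are regarded as a substitution for ports $X_1,\dots,X_m$, so that $A(\bar p;\tau)=A(\bar p;\bar X)\tau$.

**Rules.** The grammar has input names $\bar c=c_1,\dots,c_\eta$ and finitely many rules
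$$A(\bar\pi;\bar X)\xrightarrow{\ \ell,\ \bar o\ }E.$$
Here $\bar\pi$ lists formal parameters, $\ell$ is a label, $\bar o$ is a tuple of outputs, and $E$ is a finite term with ports among $\bar X$. We require two conditions.

- **(G1)** Every output and every parameter in $E$ has the form $\sum_iq_i\pi_i$. Each $q_i$ is a polynomial over $K$ in the input names and the bound names in scope.
- **(G2)** The arguments of every port occurrence in $E$ are pairwise distinct input names or bound names.

For every *input* $\bar v\in R^\eta$, the rule gives a transition
$$A(\bar p;\tau)\xrightarrow{\ (\ell,\ \bar v,\ \bar o[\bar p/\bar\pi,\bar v/\bar c])\ }E[\bar p/\bar\pi,\bar v/\bar c]\,\tau .$$
A *path* is a sequence of such rule transitions. Which rules apply depends only on the root nonterminal.

In addition, $x(\bar q)$ has a self-loop labelled $(x,\bar v,g\bar q)$ for every input $\bar v$ and every $g$ in the group of $x$. So $x(\bar q)$ has level $\omega$ with the terms $x(g\bar q)$, and level 0 with all other terms.

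We often use the following *lifting property*. If $E$ has a nonterminal root, the transitions of $E\sigma$ are exactly the transitions $E\sigma\to E'\sigma$ with $E\to E'$, under the same labels.

**Lemma 5.1.**

1. *If $T\sim_kU$, then $T\theta\sim_kU\theta$ for every assignment $\theta$.*
2. *Let $\bar a$ consist of $\eta$ distinct names that are not free in $T$ or $U$. Then $T\sim_{k+1}U$ iff the transitions of $T$ and $U$ with input $\bar a$ match each other within $\sim_k$.*
3. *Let $G$ be finite. Suppose that $\tau(x)(\bar q)\sim_k\tau'(x)(\bar q)$ for all $\bar q$ and every port $x$ that some path from $G$ brings to the root. Then $G\tau\sim_kG\tau'$.*

*Proof.* Item 1 is trivial for $k=0$. Assume it for $k$, and suppose that the transitions with input $\bar a$ match within $\sim_k$. Given $\theta$ and an input $\bar v$, let $\theta'$ send $\bar a$ to $\bar v$ and agree with $\theta$ elsewhere. The transitions of $T\theta$ and $U\theta$ with input $\bar v$ are the $\theta'$-images of those of $T$ and $U$ with input $\bar a$. So they match within $\sim_k$, and $T\theta\sim_{k+1}U\theta$. This proves item 1 for $k+1$. Taking $\theta$ to be the identity proves item 2.

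Item 3 follows by induction on $k$ from the lifting property. ∎

**Theorem 5.2.** *Given a data grammar and two finite terms without ports, it is decidable whether the terms are bisimilar.*

This theorem is proved in Section 6.

### 5.2 Encoding a state as a term

Fix one system, with bound $b$. Let $w$ be $b$ plus the largest number of fresh variables in an action.

**Codes.** Let $e_1,\dots,e_n$ be the active values of a state, most recent first. Let $B_i$ be the set of values among $e_1,\dots,e_i$ that share a fact with one of $e_{i+1},\dots,e_n$. Then $B_0=\emptyset$ and $B_i\subseteq B_{i-1}\cup\{e_i\}$. Suppose that each $B_i$ is numbered injectively by numbers from $1$ to $w$. The *letter* $\gamma_i$ records:

- the facts whose least recent value is $e_i$, using $*$ for $e_i$ and the numbering of $B_{i-1}$ for the other values;
- for each number used in $B_i$, the number of the same value in $B_{i-1}$, or $*$;
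- whether $e_i$ has a name.

There are finitely many letters. A *code* of the state is a pair $(\Pi,z)$. Here $\Pi$ is the set of true propositions, and $z$ lists the *cells* $(\gamma_i,\hat\nu(e_i))$, followed by $b$ blank cells with value 1. We write $z_{>b}$ for $z$ without its first $b$ cells.

A step does not change the facts that involve values outside the window, nor the order or names of those values. Hence it does not change the sets $B_i$ for $i\ge b$. The first $b$ letters determine all facts inside the window, as well as $B_b$ with its numbering.

The successor state therefore has a code $(\Pi',t\,z_{>b})$ with $|t|\le w$. We keep the old numbering at the boundary between $t$ and $z_{>b}$. The sets above this boundary have at most $w$ elements, so they can be numbered. The set $\Pi'$ and the letters of $t$ are computable from $\Pi$, the first $b$ letters, the action, and the positions of its parameters. Each value in $t$ is 1, a newly given name, or the value of one of the first $b$ cells. No new name or old cell is used twice. By induction, every reachable state has a code, under either recency order.

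**Guards and reports.** The database and its order are MSO-definable in the word of letters, by following the numbers from cell to cell. By the Büchi–Elgot–Trakhtenbrot theorem, an MSO formula on words can be effectively translated into a deterministic automaton that reads the word with its free variables marked. We let these automata read from the last cell to the first, and take one for each formula and each $\Pi$.

The parameters of a guard lie in the window. Hence a single automaton state $\mathsf{st}(z_{>b})$, together with $\Pi$ and the first $b$ letters, determines which steps are enabled.

For a report with transition function $\delta$, define a matrix $M_\gamma(u)$ whose entry $(q',q)$ is
$$\sum_{J\subseteq\{1,\dots,r\}\,:\ \delta(q,(\gamma,J))=q'}\ \prod_{i\in J}P_i(u).$$
A product of these matrices sums over all markings of the word. We take the direct sum over all report automata and add a coordinate that is constantly 1. This gives vectors $\mathsf{vec}(z)$ satisfying
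$$\mathsf{vec}\big((\gamma,a)\,z\big)=M_\gamma(a)\,\mathsf{vec}(z).\tag{2}$$
Every report value is a $K$-linear form in $\mathsf{vec}(z)$, depending only on the report and $\Pi$. Let $D_0\ge1$ bound the degrees of the matrix entries.

**The term of a code.** We define $[\![\Pi,z]\!]$ for every list $z$ of cells with values in $R$. If $|z|<b$, it is a nonterminal without rules. Otherwise let $(\gamma_1,a_1),\dots,(\gamma_b,a_b)$ be the first $b$ cells, and put
$$[\![\Pi,z]\!]=A_{\Pi,\gamma_1\cdots\gamma_b,\mathsf{st}(z_{>b})}\Big(\bar p;\ \big(\lambda\bar y.[\![\Pi',t\,z_{>b}]\!]\big)_{\Pi',t}\Big).\tag{3}$$
The parameters $\bar p$ are all the products
$$\mathsf{vec}(z_{>b})_j\cdot a_1^{d_1}\cdots a_b^{d_b}\qquad(0\le d_1,\dots,d_b\le D_0).$$
There is one slot for each $\Pi'$ and each *template* $t$. A template is a list of fewer than $b$ cells whose values are 1 or pairwise distinct symbols among $a_1,\dots,a_b,y_1,\dots,y_{b-1}$. The slot binds the names $\bar y$ that occur in $t$. The recursion terminates because $t\,z_{>b}$ is shorter than $z$, and it commutes with assignments.

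**The rules.** Fix the root nonterminal of (3). A *symbolic list* is a list of cells whose values are 1 or pairwise distinct symbols, each of which is a name or one of the formal symbols $a_1,\dots,a_b$. For every $\Pi'$ and symbolic list $t$, we construct a right-hand side $E(\Pi',t)$ whose instance at (3) is $[\![\Pi',t\,z_{>b}]\!]$. The construction is by induction on $|t|$.

If $|t|<b$, replacing the names in $t$ by $y_1,y_2,\dots$ gives a template. Then $E(\Pi',t)$ is the port of the corresponding slot, applied to those names. This satisfies (G2).

If $|t|\ge b$, we expand $[\![\Pi',t\,z_{>b}]\!]$ once by (3).

- Its root nonterminal is determined by $\Pi'$, the letters of $t$, and $\mathsf{st}(z_{>b})$.
- By (2), each parameter is linear in $\mathsf{vec}(z_{>b})$. It has degree at most $D_0$ in each $a_i$, since $a_i$ occurs in at most one cell of $t$. It is therefore a linear combination of the entries of $\bar p$, as (G1) requires.
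- Its children are $\lambda\bar y.E(\Pi'',t'\,t_{>b})$, where $t'$ is a template filled with the first $b$ values of $t$. The list $t'\,t_{>b}$ is symbolic and shorter than $t$.

For each enabled action and choice of parameter positions, we add a rule with right-hand side $E(\Pi',t)$, where $(\Pi',t)$ describes the successor code. The newly named values receive $c_1,c_2,\dots$ in order of first display. The outputs are the displayed values.

For each report, we add a rule that outputs its value and keeps the code unchanged. All outputs satisfy (G1), by (2) and the constant coordinate.

### 5.3 Concluding the reduction

Take the disjoint union of the grammars of the two systems, with $\eta$ bounding the length of all displayed tuples. Let $C_1,C_2$ be states whose namings have the same range, and let $T_1,T_2$ be the terms of codes for them.

Fix a tuple $\bar a$ of $\eta$ distinct names outside this range. The transitions of $T_i$ with input $\bar a$ correspond to those transitions of $C_i$ whose new names form an initial segment of $\bar a$. Equal labels correspond to equal labels, and equally labelled transitions keep the two ranges equal. Every transition of $C_1$ or $C_2$ arises in this way for some $\bar a$.

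It follows that the pairs $(C_1,C_2)$ with $T_1\sim T_2$ form a bisimulation. Conversely, $C_1\sim C_2$ implies $T_1\sim_kT_2$ for all $k$, by induction and Lemma 5.1(2). The initial terms are finite and have no ports. So Theorem 4.1 follows from Theorem 5.2.

## 6 Deciding Bisimilarity of Data Grammars

Fix a grammar and the two given terms. Let $D$ bound the degree of each name in their polynomials. All constants and computable functions below can be computed from the grammar and $D$.

Section 6.1 shows that pairs of a given size have only finitely many finite levels. Sections 6.2 and 6.3 bound any finite level in terms of finitely many smaller levels. Section 6.4 turns these facts into an algorithm.

### 6.1 Presentations

A term is *tame* if each name has degree at most $D$ in each parameter. The total degree is not restricted. For a finite set $S\subseteq\mathbb A$, an *$S$-pattern* is a finite tame term in which the arguments of each port occurrence are pairwise distinct names outside $S$. Bound names are always chosen outside $S$.

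An input is *new* if it consists of distinct names that have not been used so far. Steps with new inputs preserve tameness and preserve $S$-patterns. Indeed, in a created parameter $\sum q_ip_i$, the $q_i$ and the $p_i$ have no name in common. By (G2), each old child is instantiated at distinct names that are not free in it.

**Solved forms.** A *solved form* $\Gamma$ over $S$ and a finite set $X$ of ports declares each $x\in X$ to be one of the following:

- *open*, with a permutation group $G_x$;
- *defined*, by $x(\bar y):=H$, where $H$ is an $S$-pattern over $X$ with free names in $S\cup\bar y$.

A definition whose body is a port is an *alias*. Aliases must not form a cycle.

*Unfolding* replaces a defined $x(\bar q)$ by $H[\bar q/\bar y]$. Repeated unfolding at the root ends in a nonterminal or an open port. Let $E^\Gamma$ be the possibly infinite term obtained by unfolding everywhere and giving each open port its group. In an $S$-pattern, unfolding renames names injectively. So it preserves $S$-patterns, and $E^\Gamma$ is tame.

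A *presentation* $(\Gamma,E,F)$ consists of a solved form and two $S$-patterns over $X$. It presents the pair $(E^\Gamma,F^\Gamma)$. Its *size* is the number of nodes in $E$, $F$ and the definitions, plus $\|X\|=\sum_{x\in X}(1+\mathrm{arity}(x))$. Polynomials do not count towards the size. A pair has size at most $s$ if it has a presentation of size at most $s$.

The *structural names* of a presentation are its bound names, the names $\bar y$ of its definitions, and the free names that occur as port arguments in $E$ or $F$. Their number is computably bounded in the size.

**Lemma 6.1.** *For each $s$, the finite levels of pairs of size at most $s$ are bounded. Given $s$ and $k$, it is decidable whether some such pair has level exactly $k$.*

*Proof.* Erasing the parameters of a presentation leaves a *shape*. Up to renaming, there are finitely many shapes of size at most $s$, and they can be listed. Fix one.

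Write each parameter as a polynomial in the structural names allowed at its node, of degree at most $D$ in each. In a definition, these are its names $\bar y$ and the bound names in scope. In $E$ and $F$, they are the bound names in scope and the free port arguments. The coefficients form a vector $\xi$ of fixed length $m$, whose entries are polynomials in the remaining names. Every $\xi\in K^m$ also gives a presentation.

By Lemma 5.1(2), the statement $E^\Gamma\sim_kF^\Gamma$ unfolds into a finite positive Boolean combination of equalities between labels, using new inputs. Port labels do not depend on $\xi$. By (G1), all outputs are linear in $\xi$. Comparing the coefficients of monomials in the structural and input names gives a computable positive Boolean combination $\psi_k(\xi)$ of homogeneous linear equations over $K$.

Let $Z_k\subseteq K^m$ be the set of solutions of $\psi_k$. It is a finite union of subspaces, and $Z_{k+1}\subseteq Z_k$.

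We claim that level $k$ occurs for this shape iff $Z_k\ne Z_{k+1}$. A point of $Z_k\setminus Z_{k+1}$ gives a pair of level $k$. Conversely, suppose that a vector $\xi$ of polynomials gives level $k$. Since $K$ is infinite, we can evaluate its names in $K$ so that the linear forms of $\psi_k$ and $\psi_{k+1}$ that are nonzero at $\xi$ remain nonzero. The resulting point lies in $Z_k\setminus Z_{k+1}$.

The chain of algebraic sets $Z_k$ stabilises by Hilbert's basis theorem, which proves the first statement. Over an infinite field, a subspace lies in a finite union of subspaces iff it lies in one of them. So $Z_k=Z_{k+1}$ is decidable. ∎

Let $f_e(s)$ be the largest level below $e$ of a pair of size at most $s$, or 0 if there is none. By Lemma 6.1, $f_e(s)$ is computable. For fixed $s$, it is eventually constant in $e$.

### 6.2 Solving equations under binders

Let $\sigma$ be a substitution on $X$ whose free names lie in $S$. We call $\sigma$ *zero-closed* if, for each $x\in X$ and each argument position, some $x'\in X$ has the following property: $\sigma(x')$ is $\sigma(x)$ with that argument fixed to 0. Any substitution can be made zero-closed by adding at most $2^{\mathrm{arity}(x)}$ ports for each $x$.

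We say that $\sigma$ *satisfies $\Gamma$ up to $n$* if the following hold for all $\bar q$:

- $\sigma(x)(\bar q)\sim_nH[\bar q/\bar y]\sigma$ for each definition $x(\bar y):=H$;
- $\sigma(x)(\bar q)\sim_n\sigma(x)(g\bar q)$ for each open $x$ and each $g\in G_x$.

The *rank* of $\Gamma$ is the natural number $\sum_{x\text{ open}}\mathrm{arity}(x)!/|G_x|$.

**Lemma 6.2.** *There is a computable monotone function $\Psi$ with the following property. Let $(\Gamma,E,F)$ be a presentation over $S$ and $X$, of size at most $s$. Let $\sigma$ be zero-closed, with free names in $S$. Suppose that $n=\mathrm{el}(E\sigma,F\sigma)$ is finite and that $\sigma$ satisfies $\Gamma$ up to $n+1$. Put $k=\mathrm{el}(E^\Gamma,F^\Gamma)$.*

*Then $k\le n$. If $k<n$, then $\sigma$ satisfies, up to $n-k$, a solved form over $S$ and $X$ of smaller rank and of size at most $\Psi(s,k)$.*

*Proof.* Unfolding the root of a term $E_0$ leaves $E_0^\Gamma$ unchanged, and changes $E_0\sigma$ only within $\sim_{n+1}$. We therefore unfold roots whenever possible.

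**The inequality.** We show that $E_0^\Gamma\sim_jF_0^\Gamma$ implies $E_0\sigma\sim_jF_0\sigma$, for all $j\le n+1$ and all finite $E_0,F_0$ over $X$. The proof is by induction on $j$. Let $j\ge1$. If one root is an open port $x$, then the terms are $x(\bar q)$ and $x(g\bar q)$ with $g\in G_x$, and we use that $\sigma$ satisfies $\Gamma$. Otherwise the lifting property and the induction hypothesis apply. Taking $j=n+1$ gives $k\le n$.

**Finding an equation.** Suppose that $k<n$. Starting from $(E,F)$, we construct $S$-patterns $(E_i,F_i)$ with
$$\mathrm{el}(E_i^\Gamma,F_i^\Gamma)\le k-i\qquad\text{and}\qquad E_i\sigma\sim_{n-i}F_i\sigma.$$
While the level on the left is positive, both roots are nonterminals. By Lemma 5.1(2), one side has a step with a new input such that every answer lowers this level. By the relation on the right and the lifting property, some answer leads to a pair whose $\sigma$-instances are related by $\sim_{n-i-1}$. We take this pair as $(E_{i+1},F_{i+1})$.

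After at most $k$ steps, we reach $(E',F')$ with
$$\mathrm{el}(E'^\Gamma,F'^\Gamma)=0\qquad\text{and}\qquad E'\sigma\sim_{n-k}F'\sigma.$$
Since $n-k\ge1$, the lifting property shows that the roots are not both nonterminals. By symmetry, let $E'=x(\bar a)$ with $x$ open. The names $\bar a$ are distinct and lie outside $S$.

**Solving it.** Assignments to names outside $S$ do not affect $\sigma$. By Lemma 5.1(1), we may apply them to the equation $x(\bar a)\sigma\sim_{n-k}F'\sigma$. In particular, an equation that holds at $\bar a$ holds at all arguments. There are four cases.

1. *$F'$ has a nonterminal root.* Set its free names outside $S\cup\bar a$ to 0. Remove the resulting zero arguments of ports by zero-closure. This gives an $S$-pattern $H$ with $x(\bar a)\sigma\sim_{n-k}H\sigma$. Define $x(\bar a):=H$.
2. *$F'=z(\bar a')$, and $\bar a,\bar a'$ have different sets of names.* Both ports are open, so by symmetry some name $a$ of $\bar a$ is missing from $\bar a'$. Setting $a$ to 0 gives
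$$x(\bar a[0/a])\sigma\sim_{n-k}z(\bar a')\sigma\sim_{n-k}x(\bar a)\sigma.$$
Define $x$ as an alias of the port $x'$ that zero-closure provides for this argument. Aliases never increase arity, and this one decreases it. So no cycle arises.
3. *$F'=z(\bar a')$ has the same set of names, and $z\ne x$.* Define $x(\bar a):=z(\bar a')$. No cycle arises because $z$ is open.
4. *$F'=x(g\bar a)$ for a permutation $g$.* Then $g\notin G_x$, because the level is 0. Replace $G_x$ by the group generated by $G_x$ and $g$.

In each case the rank decreases, and $\sigma$ satisfies the new solved form up to $n-k$. The term $F'$ arose from at most $k$ steps and the intervening root unfoldings. So its size is computably bounded in $s$ and $k$. ∎

In Section 6.3 we fix a constant $\kappa$ and a computable monotone function $g$, both depending only on the grammar. A *chain below $e$* is a sequence
$$(E_1\sigma,F_1\sigma),\ (E_2\sigma,F_2\sigma),\ \dots$$
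of pairs with levels $e>n_1>n_2>\cdots$, subject to two conditions:

- $\sigma$ is a zero-closed substitution on a set $X$ with $\|X\|\le\kappa$, and its free names lie in a finite set $S$;
- $E_j$ and $F_j$ are $S$-patterns over $X$ with at most $g(j)$ nodes in total.

Put $j_0=1$ and $m_0=\kappa$. For $0\le r\le\kappa!$, put
$$s_r=m_r+g(j_r),\qquad j_{r+1}=j_r+f_e(s_r)+1,\qquad m_{r+1}=\Psi(s_r,f_e(s_r)).\tag{4}$$
Define $N(e)=j_{\kappa!+1}$ and $s(e)=\max_rs_r$.

**Lemma 6.3.** *Every chain below $e$ has fewer than $N(e)$ pairs.*

*Proof.* Suppose otherwise. We construct solved forms $\Gamma_0,\dots,\Gamma_{\kappa!+1}$ of strictly decreasing rank. Each $\Gamma_r$ has size at most $m_r$ and is satisfied by $\sigma$ up to $n_{j_r}+1$. In $\Gamma_0$ all ports are open with trivial groups, so its rank is at most $\kappa!$. Such a sequence is impossible, which will prove the lemma.

Given $\Gamma_r$, apply Lemma 6.2 to $(\Gamma_r,E_{j_r},F_{j_r})$. The presented pair has size at most $s_r$ and level $k\le n_{j_r}<e$. Hence $k\le f_e(s_r)$. Since the levels in the chain decrease strictly,
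$$n_{j_r}-k\ \ge\ n_{j_{r+1}}+1\ \ge\ 1.$$
So Lemma 6.2 provides $\Gamma_{r+1}$. ∎

### 6.3 Balancing

**Lemma 6.4.** *There is a computable function $\Phi$ such that every pair of size at most $s$ and finite level $e$ satisfies $e\le\Phi(s,N(e))$.*

The rest of this subsection proves the lemma. Fix a presentation $(\Gamma,E,F)$ of such a pair, and write $N=N(e)$.

**Stays.** A slot $i$ of $A$ is *exposable* if some path from $A(\bar p;\bar X)$ ends in the port $X_i$. This does not depend on parameters or inputs. The exposable slots, with witnessing rule sequences, are computed by a least fixed point, as for ordinary first-order grammars [12, Section 2]. Let $M\ge1$ exceed the lengths of these sequences.

A path of $M$ steps from $A(\bar p;\tau)$ is a *stay* if it is the $\tau$-instance of a path from $A(\bar p;\bar X)$ in which no term is a port. A path is *descending* if no $M$ consecutive steps of it form a stay.

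Give ports height 0, and let each nonterminal add 1. Induction on height gives the following property of finite terms $G$.

> **(D)** A descending path from $G\tau$ of length at least $M\cdot\mathrm{height}(G)$ brings a port of $G$ to the root within that many steps.

Let $h$ bound the heights of the right-hand sides. After $n$ steps from $A(\bar p;\bar X)$, the height is at most $1+hn$. Put $d=M(1+hM)$.

**The balancing step.** A *play* is a sequence of pairs in which each pair arises from the previous one by equally labelled rule transitions with a new input, and the level drops by exactly one. By Lemma 5.1(2), every pair of finite level starts a play that ends at level 0.

Suppose that $M$ steps of a play lead from $(T,U)$, of level $n$, to $(T',U')$, and that the left path is a stay. Write $T=A(\bar p;\tau)$ and $T'=G\tau$.

For each exposable slot $i$, follow its witnessing sequence from $T$ with new inputs. It ends in $\tau_i(\bar a_i)$, where $\bar a_i$ consists of distinct names from these inputs. The term $U$ has an equally labelled path to some $V_i$ with
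$$\tau_i(\bar a_i)\sim_{n-M+1}V_i.$$
Put $\tau'_i=\lambda\bar a_i.V_i$. For the other slots put $V_i=U$ and $\tau'_i=\lambda\bar y.U$, with $\bar y$ not free in $U$.

Items 1 and 3 of Lemma 5.1 give $G\tau\sim_{n-M+1}G\tau'$. By (1), the *balanced pair* $(G\tau',U')$ has level $n-M$. We call $U$ its *pivot*. The port arguments of $G$ are distinct names that are not free in $\tau'$. So balancing preserves tameness.

If the right path is a stay, we proceed symmetrically. We always write the rebuilt term on the left.

**Stages.** The first stage starts from $(E^\Gamma,F^\Gamma)$. In each stage, take a play $(T_0,U_0),(T_1,U_1),\dots$ down to level 0. Let $t$ be the least time such that

- a stay of the left path starts at $t$, or
- $t\ge d$ and a stay of the right path starts at $t$.

Balance at time $t$, on the left if possible. The next stage starts from the balanced pair. If there is no such time, let $t$ be the length of the play and stop. In both cases, the left path is descending up to time $t$, and the right path is descending between times $d$ and $t$.

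**Routes.** A *route* is a path from $E^\Gamma$ or $F^\Gamma$ whose input names are pairwise distinct and do not occur in the presentation. We claim the following for each stage.

> **(R)** Each $U_j$ with $j\le t$, and each $T_j$ with $d\le j\le t$, is the end of a route. This route consists of the route to the previous pivot, if any, then at most $M+d$ steps, and then a descending path.

The claim is immediate in the first stage. In a later stage, $U_0$ is reached from the previous pivot in $M$ steps, which settles the right side.

On the left, $T_0=G\tau'$. If $t\ge d$, then (D) shows that the left path reaches some $\tau'_i(\bar a)$ by time $d$. Slot $i$ is exposable, and $\bar a$ consists of distinct inputs of the plays, used after the previous pivot. Rename $\bar a_i$ to $\bar a$ in the path from that pivot to $V_i$. This gives a path of fewer than $M$ steps to $\tau'_i(\bar a)$. We continue it along the left path, which proves (R).

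In particular, all pivots lie on one route, in order.

**Floors.** The start of a route is a *floor*. After a floor $A(\bar p;\tau)$, the next floor is the first point at which the corresponding path from $A(\bar p;\bar X)$ reaches a port.

Every floor has the form $(H^\Gamma)\rho$, where $H$ is the subterm at a node of the presentation. The renaming $\rho$ is injective on the free names of $H$ and $\Gamma$. It moves only structural names, and sends them to inputs of the route or to free port arguments of $E,F$. This follows by induction. Passing to a child instantiates its bound names at distinct later inputs, and unfolding a definition instantiates its names $\bar y$ at distinct names that are not free in $\Gamma$.

Hence the floors fall into at most $s$ classes up to permutations of names.

An *excursion* is the part of a route from a floor up to, but excluding, the next floor. Define
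$$L_0=0,\qquad L_{j+1}=L'+M(1+hL'),\quad\text{where }L'=L_j+M+d.$$
The $j$-th pivot of an excursion lies at most $L_j$ steps after its floor. Indeed, by (R), the descending part that leads to pivot $j+1$ starts at most $L'$ steps after the floor. The term at that point has height at most $1+hL'$ above the children of the floor. No child is reached inside the excursion, so (D) bounds the length of the descending part.

**Counting pivots.** Let $W$ be the floor of an excursion that contains a pivot, and let $S_W$ be its set of free names. Replace each subterm of $W$ at depth $M$, and each port at smaller depth, by a separate new port applied to all names bound above it. This writes $W=P\sigma$, where $P$ is an $S_W$-pattern and the free names of $\sigma$ lie in $S_W$. Make $\sigma$ zero-closed. Its set $X$ of ports has $\|X\|$ bounded by a constant of the grammar, which we take as $\kappa$.

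The route from $W$ to its $j$-th pivot lifts to a path from $P$. No child of $W$ has come to the root, so the ports introduced at depth $M$ still have depth at least $M$. A step lowers depth by at most one, and a term that is a port of $W$ has no rule transitions. Hence the paths of at most $M$ steps from the pivot to $U'$ and to the $V_i$ also lift to $S_W$-patterns.

Substitute the lifted $V_i$, abstracted over $\bar a_i$, into $G$. The port arguments of $G$ are outside $S_W$ and are not free in these abstractions, so the result is again an $S_W$-pattern. The balanced pair therefore has the form $(E_j\sigma,F_j\sigma)$, with $S_W$-patterns $E_j,F_j$. Their number of nodes is computably bounded in $L_j$, by a bound depending only on the grammar. We take this bound, made monotone, as $g(j)$.

Thus the balanced pairs of one excursion form a chain below $e$. By Lemma 6.3, an excursion has fewer than $N$ pivots.

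Next consider the excursions that contain a pivot and whose floors are in one class. Rename each so that its floor is the same term $W$. Renaming preserves levels. The first balanced pairs of these excursions then form a chain below $e$, with at most $g(1)$ nodes per pair. So there are fewer than $N$ such excursions.

Altogether there are at most $sN^2$ pivots, and at most $sN^2+1$ stages.

**Counting the other pairs.** Consider the pairs $(T_j,U_j)$ with $d\le j\le t$, over all stages. Their levels are pairwise distinct. By (R) and the argument for $L_j$, each component lies at most $L_N$ steps after the last floor of its route.

Such a pair is determined by two nodes of the presentation, two rule sequences of length at most $L_N$, and a tuple of names. The tuple lists the images of structural names under the two renamings $\rho$, and the inputs of the two sequences. Its length is computably bounded in $s$ and $N$. Each entry is a free port argument of $E,F$ or a name outside the presentation.

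Up to permutations fixing the names of the presentation, the number of these descriptions is at most a computable number $C(s,N)$. Descriptions related by such a permutation give the same level. So there are at most $C(s,N)$ of these pairs.

Each stage lowers the level by at most $t+M$. Summing over the stages gives
$$e\le(sN^2+1)(d+M)+C(s,N).$$
We take the right-hand side as $\Phi(s,N)$. This proves Lemma 6.4. ∎

### 6.4 Concluding the proof

Let $s_{\mathrm{in}}$ be the size of the given pair, presented with an empty solved form. For $e=1,2,\dots$, compute $N(e)$ and $s^*=\max(s_{\mathrm{in}},s(e))$. Use Lemma 6.1 to test the following condition.

> **Condition Gap:** no pair of size at most $s^*$ has a level $k$ with $e\le k\le\Phi(s^*,N(e))$.

When Gap holds, stop and answer that the given terms are bisimilar iff they are related by $\sim_e$. This last test is effective by Lemma 5.1(2).

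**Termination.** Let $f(s)$ be the eventual value of $f_e(s)$. The recurrence (4), run with $f$, consults finitely many values. For all large $e$, the function $f_e$ agrees with $f$ on these arguments. So $s^*$ is eventually constant. By Lemma 6.1, $e$ eventually exceeds every finite level of a pair of size at most $s^*$, and then Gap holds.

**Correctness.** Assume Gap. Suppose that some pair of size at most $s^*$ has a finite level $e'\ge e$, and choose $e'$ least. Then $f_{e'}$ and $f_e$ agree on all arguments up to $s^*$. The recurrence (4) is therefore the same for both, and $N(e')=N(e)$. Lemma 6.4 gives $e'\le\Phi(s^*,N(e))$, which contradicts Gap.

So the level of the given pair is either below $e$ or equal to $\omega$. This proves Theorem 5.2, and with it Theorem 4.1. ∎

## 7 Related Work

DMS, recency-boundedness, and the view of the active domain as a stack are due to Abdulla et al. [1]. History-preserving bisimulation is used to obtain finite abstractions of data-centric systems in [4]. Comparisons of workflows with data are studied in [2, 8]. Wang, Dillig, Lahiri and Cook [21] consider equivalence of database applications over different schemas. They allow updates anywhere in the database, and give a sound and relatively complete proof method but no decision procedure.

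Sénizergues [20] proved pushdown bisimilarity decidable, and the problem is Ackermann-complete [13, 22]. Section 6 follows the structure of Jančar's proof [12]. Balancing, pivots, the elimination of variables along a chain, and the use of a bound that can verify itself all come from this line of work. We add the solved forms with binders, the algebraic finiteness argument of Lemma 6.1, and the corresponding changes to the counting in Lemma 6.4.

Murawski, Ramsay and Tzevelekos [18] prove bisimilarity undecidable for visibly pushdown register automata. In their model an input can repeat a value buried in the stack, which the freshness policy of DMS excludes. They also use permutation groups of registers in their algorithms for automata without a stack. Koutavas, Lin and Tzevelekos [16] decide equivalence for a class of higher-order programs by a nominal pushdown technique. Lemma 5.1 is a form of data independence [15], and condition (G2) is modelled on Miller's patterns [17].

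Hilbert's basis theorem has been applied to word equations [3] and to transducer equivalence [19, 5]. The polynomial form of our reports draws on provenance polynomials [10] and on the evaluation of MSO-definable sums by automata [9]. Bojańczyk and Schmude [6] give partial results on comparing graph outputs up to isomorphism. The translation of MSO into automata is classical [7].

## 8 Conclusion

We have shown that strong bisimilarity of recency-bounded DMS is decidable when the user observes actions, displayed values, and MSO-definable reports on the current database. One running total over the history makes the problem undecidable.

Three questions remain. We have no upper bound matching Ackermann-hardness. Our interfaces have no silent actions, so a transaction must be modelled by a single action. Finally, undisplayed values appear as nulls. Example 3.2 compares tree-shaped views up to renaming of these values, but we do not know whether this can be done for all first-order views.

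## References

1. P. A. Abdulla, C. Aiswarya, M. F. Atig, M. Montali, O. Rezine. Recency-bounded verification of dynamic database-driven systems. PODS 2016. arXiv:1604.03413.
2. S. Abiteboul, P. Bourhis, V. Vianu. Comparing workflow specification languages: a matter of views. ACM TODS, 2012.
3. M. H. Albert, J. Lawrence. A proof of Ehrenfeucht's conjecture. Theoret. Comput. Sci., 1985.
4. B. Bagheri Hariri, D. Calvanese, G. De Giacomo, A. Deutsch, M. Montali. Verification of relational data-centric dynamic systems with external services. PODS 2013.
5. A. Boiret, R. Piórkowski, J. Schmude. Reducing transducer equivalence to register automata problems solved by "Hilbert method". FSTTCS 2018.
6. M. Bojańczyk, J. Schmude. Some remarks on deciding equivalence for graph-to-graph transducers. MFCS 2020.
7. J. R. Büchi. Weak second-order arithmetic and finite automata. Z. Math. Logik Grundlagen Math., 1960.
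8. D. Calvanese, G. De Giacomo, R. Hull, J. Su. Artifact-centric workflow dominance. ICSOC 2009.
9. B. Courcelle, J. A. Makowsky, U. Rotics. On the fixed parameter complexity of graph enumeration problems definable in monadic second-order logic. Discrete Appl. Math., 2001.
10. T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. PODS 2007.
11. V. Halava, T. Harju. Undecidability in integer weighted finite automata. Fund. Inform., 1999.
12. P. Jančar. Equivalence of pushdown automata via first-order grammars. J. Comput. Syst. Sci., 2021. arXiv:1812.03518.
13. P. Jančar, S. Schmitz. Bisimulation equivalence of first-order grammars is ACKERMANN-complete. LICS 2019.
14. P. Jančar, J. Srba. Undecidability of bisimilarity by Defender's forcing. J. ACM, 2008.
15. B. Jonsson, J. Parrow. Deciding bisimulation equivalences for a class of non-finite-state programs. Inform. Comput., 1993.
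16. V. Koutavas, Y.-Y. Lin, N. Tzevelekos. Pushdown normal-form bisimulation: a nominal context-free approach to program equivalence. arXiv:2311.01325.
17. D. Miller. A logic programming language with lambda-abstraction, function variables, and simple unification. J. Logic Comput., 1991.
18. A. S. Murawski, S. J. Ramsay, N. Tzevelekos. Bisimilarity in fresh-register automata. LICS 2015. Extended version arXiv:2005.06411.
19. H. Seidl, S. Maneth, G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. J. ACM, 2018.
20. G. Sénizergues. The bisimulation problem for equational graphs of finite out-degree. SIAM J. Comput., 2005.
21. Y. Wang, I. Dillig, S. K. Lahiri, W. R. Cook. Verifying equivalence of database-driven applications. POPL 2018. arXiv:1710.07660.
22. W. Zhang, Q. Yin, H. Long, X. Xu. Bisimulation equivalence of pushdown automata is Ackermann-complete. ICALP 2020.

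## A History-Preserving Bisimilarity

We prove Corollary 4.2. First check that the initial instances agree on the propositions of $\mathcal V$.

Split each action into copies by strengthening its guard. Each copy fixes the equalities among the parameters, and the current truth values of the $\mathcal V$-facts over parameters in $\mathit{Del}\cup\mathit{Add}$. A copy then determines which $\mathcal V$-facts actually appear and disappear.

For each enumeration of the distinct values in these changed facts, make a further copy that displays the enumeration. Its label describes the changes in terms of positions in the enumeration. There are no reports. The underlying steps of the DMS are unchanged.

The named values are now exactly those that have occurred in $\mathcal V$-facts. Two namings with the same range determine a bijection $h=\nu_2^{-1}\circ\nu_1$. Suppose that $h$ induces an isomorphism of the $\mathcal V$-parts. After one step on each side, an extension of $h$ induces an isomorphism iff it maps the inserted and deleted facts of one step onto those of the other. This holds iff the two steps have equal labels under corresponding enumerations and names.

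So history-preserving bisimilarity coincides with bisimilarity through these interfaces, and Theorem 4.1 applies. ∎

## B Lower Bounds

We prove Theorem 4.3.

**Pushdown automata.** A pushdown automaton without silent moves can be written as a DMS with bound 1. Control states are propositions. Each stack cell is an undisplayed value in the unary relation of its stack symbol. A rule deletes the most recent value and inserts fresh values for the pushed word. An initial action builds the initial stack. Bisimilarity of these automata is Ackermann-hard [22].

**Running totals.** Consider a finite automaton whose transitions have integer weights. It is undecidable whether every word has an accepting run of weight 0 [11]. We reduce from this problem using Defender's forcing [14].

The two systems have the same pushdown rules and start in different control states. Each first pushes an arbitrary word above a bottom marker, using the pushed letters as labels. On a special label, one system enters $q_0^L$ and the other enters $q_0^R$, where $q_0$ is the initial state of the weighted automaton.

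Suppose that the top symbol is a letter $a$. Let $\delta,\delta'$ range over the $a$-transitions from a state $q$, and let $q'$ be the target of $\delta'$. We add the moves
$$q^L\xrightarrow{\#}q^*,\qquad q^L\xrightarrow{\#}[\delta],\qquad q^R\xrightarrow{\#}[\delta],$$
$$q^*\xrightarrow{\delta'}q'^L,\qquad[\delta]\xrightarrow{\delta'}\begin{cases}q'^R&\text{if }\delta'=\delta,\\ q'^L&\text{otherwise.}\end{cases}$$
A move labelled $\delta'$ pops $a$ and has the weight of $\delta'$. The moves labelled $\#$ keep the stack. They have weight 0, as do the moves of the first phase.

We add two reports. The first shows the running total when a state $q^L$ has reached the bottom marker, and shows 0 otherwise. The second shows 1 when a state $q^R$ with $q$ non-accepting has reached the bottom marker, and shows 0 otherwise.

Compare $q^L$ and $q^R$ with the same stack and the same total. At the bottom marker, they are bisimilar iff $q$ is accepting and the total is 0. Above it, they are bisimilar iff $q^*\sim[\delta]$ for some $\delta$. This holds iff the $L$-copy and the $R$-copy of the target of $\delta$ are bisimilar after performing $\delta$.

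By induction on the stack, $q_0^L$ and $q_0^R$ are bisimilar iff the stack word has an accepting run of weight 0. So the two systems are bisimilar iff every word has such a run. ∎
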